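# Optimal Decay of the Mechanical Energy for a 1-d Wave PDE with Tip Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a force applied to the tip mass of a string can make the mechanical energy $E$ decay, the kinetic energy of the mass included. For a string with positive $H^1$ coefficients, any finite-energy initial state and any positive nonincreasing function $\mathcal E$ tending to zero, we decide whether some locally integrable force achieves $E=O(\mathcal E)$. If $\sqrt{\mathcal E}$ is integrable, as for exponential decay, this happens exactly for compatible $C^1\times C^0$ data. Otherwise it happens exactly when a single particle, in a potential computed from the data, can achieve the same rate. The particle gives the best asymptotic constant exactly for a uniform string, and within a factor 4 in general. For a known string with exact measurements of the root strain and the tip velocity, we construct output feedback laws that reach these rates. They tolerate an unknown matched $L^2_{loc}$ disturbance and an unknown matched nonlinearity that is Lipschitz on bounded sets. Finally, we show that any given rate is unattainable for Baire-generic data, both for strings with measurable coefficients between positive constants and for waves in smooth bounded domains with an inertial boundary.

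## 1 Introduction

The subject of this paper is the string with a tip mass
$$
\begin{cases}
a(x)u_{tt}(x,t)=(a(x)u_x(x,t))_x, & x\in(0,1),\ t>0,\\
u(0,t)=0,\quad u_x(1,t)+mu_{tt}(1,t)=U(t)+F(t),\\
y(t)=\{u_x(0,t),\,u_t(1,t)\}.
\end{cases}\tag{1}
$$
Here $u$ is the displacement, $m>0$ the mass, $U$ the control force and $y$ the output. The total disturbance is $F(t)=f(u(\cdot,t),u_t(\cdot,t))+d(t)$. Except in Theorem 11, we assume
$$a\in H^1(0,1),\qquad \min a>0,\qquad a(1)=1 .$$
Every string with positive $H^1$ density and tension takes this form in the travel-time coordinate, after scaling. With $v(t)=u_t(1,t)$, the mechanical energy is
$$E(t)=\frac12\int_0^1a\,(u_t^2+u_x^2)\,dx+\frac m2v(t)^2 .$$

Suppose first that $F\equiv0$ and $a\equiv1$. Velocity feedback stabilizes (1) strongly but not exponentially [10]. No bounded linear feedback is exponentially stabilizing, because the control operator is compact [4, 16]. Morgül, Rao and Conrad [13] introduced the high order law $U=-\alpha u_t(1,t)-\beta u_{xt}(1,t)$ and obtained an exponentially stable semigroup; see also [5]. Mei [12], whose paper is our starting point, realized this law through an observer that measures only $u_x(0,t)$.

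These positive results use norms in which $v$ is replaced by $mv+\beta u_x(1,t)$, or by an observer version of it. Such norms do not bound $E$ (Remark 4). The negative results, for their part, do not cover unbounded, nonlinear or open-loop controls. *How fast can any force make the mechanical energy decay?* We have not found an answer in the literature.

*For $F\equiv0$ our contributions are the following: 1) a state with compatible $C^1\times C^0$ data can be given any decay rate, whereas no locally integrable force gives any other state the rate $t^{-2-\varepsilon}$; 2) for every state, the attainable rates with nonintegrable square root are those of a single particle, with the same optimal constant if $a\equiv1$ and the same constant up to a factor 4 otherwise; 3) any given rate is unattainable for generic data, also for rough strings and in higher dimensions.*

The mechanism is that one reflection lowers a travelling wave by at most $|v|$, while $|v|$ is limited by the energy that is supposed to decay. Pointwise arguments on Riemann invariants are known for fixed dissipative laws. Chitour, Marx and Mazanti [1] use them for nonlinear damping, including saturated damping, at a massless end. Haraux [6] uses them to show that dry friction can stop a string only if its slope and velocity are bounded. In our problem neither a law nor a saturation level is prescribed.

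For $F\ne0$, the controller in [12] cancels the disturbance by an extended state observer and involves the second derivative of the measurement $u(1,t)$. Observer-based and disturbance rejecting designs have since been developed for abstract boundary control systems [3, 7]. When the actuator is massless and the load sits at the other end, the full energy can be made to decay exponentially despite a bounded, sufficiently smooth disturbance [2].

*For $F\neq0$ our contribution is that the rates above are reached by causal output feedback with a force in $L^2_{loc}$, without any known bound on $F$.* We assume that $a$ and $m$ are known, that $y$ is measured exactly, that $d\in L^2_{loc}[0,\infty)$, and that $f$ is Lipschitz on bounded subsets of $H^1\times L^2$. The inner loop of our design is a version of the funnel controller of Ilchmann, Ryan and Sangwin [8].

The state space is $\mathbf H=H^1_E(0,1)\times L^2(0,1)\times\mathbb R$, where $H^1_E=\{\varphi\in H^1:\varphi(0)=0\}$. The state is $X=(u,u_t,v)$, with $\|X\|_{\mathbf H}^2=2E$. The operator
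$$\mathbf A(\varphi,\psi,\xi)=\big(\psi,\ a^{-1}(a\varphi')',\ -\varphi'(1)/m\big),$$
defined for $\varphi\in H^2\cap H^1_E$, $\psi\in H^1_E$ and $\xi=\psi(1)$, is skew-adjoint. System (1) reads $\dot X=\mathbf AX+(0,0,1/m)(U+F)$, and semigroup theory gives the following.

**Proposition 1.** *For $X_0=(u_0,u_1,\xi)\in\mathbf H$ and a given total force $U+F\in L^1_{loc}[0,\infty)$, system (1) has a unique mild solution $X\in C([0,\infty);\mathbf H)$. It is a locally uniform limit of classical solutions. In particular, $v$ is continuous.*

Section 2 states the decay law and proves its lower bounds. Section 3 constructs the controllers, which also give the upper bounds. Section 4 contains explicit rates and the extensions.

## 2 Optimal decay in the absence of disturbance

Let $\mathbb T=\mathbb R/2\mathbb Z$. Functions on $(0,2)$ are extended periodically, and $\|\cdot\|$ is the norm of $L^2(0,2)$. Unfold the Riemann invariants by
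$$
z(1-x,t)=\tfrac12\sqrt{a}\,(u_t-u_x),\qquad z(1+x,t)=-\tfrac12\sqrt{a}\,(u_t+u_x),\qquad \sigma(1\pm x)=\pm\frac{a'(x)}{2a(x)} .
$$
Then $\sigma\in L^2(0,2)$, and (1) becomes
$$
\begin{cases}
z_t(s,t)=z_s(s,t)+\sigma(s)z(2-s,t),& s\in(0,2),\\
z(2,t)=z(0,t)-v(t),\\
m\dot v(t)=U(t)+F(t)-v(t)+2z(0,t).
\end{cases}\tag{2}
$$
Moreover,
$$E(t)=\|z(\cdot,t)\|^2+\tfrac m2v(t)^2,\qquad u_x(0,t)=-2z(1,t)/\sqrt{a(0)} .$$
We call $I_k=[2k,2k+2]$ *round $k$*, and put $z_k=z(\cdot,2k)$ and $v_k=v(2k+\cdot)|_{[0,2]}$.

**Lemma 2.** *There is a compact linear operator $G:L^2(0,2)^2\to C(\mathbb T\times[0,2])$, causal in its second argument, such that every solution satisfies*
$$
z(\theta-t,2k+t)=z_k(\theta)-1_{(0,t)}(\theta)v_k(\theta)+G(z_k,v_k)(\theta,t)\tag{3}
$$
*for $0\le t\le2$ and almost every $\theta\in(0,2)$. In particular,*
$$z_{k+1}=z_k-v_k+K_1z_k+K_2v_k,\tag{4}$$
*where $K_1,K_2:L^2(0,2)\to C(\mathbb T)$ are compact. If $a\equiv1$, then $G=0$.*

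**Proof.** Take $k=0$ and a classical solution. The characteristic $s=\theta-\tau$ reaches the tip at $\tau=\theta$, where $z$ jumps by $-v(\theta)$. Integration along it gives (3), with a remainder $g$ that solves
$$
g(\theta,t)=\int_0^t\sigma(\theta-\tau)\,\big[z_0-1_{(0,\tau)}v_0+g(\cdot,\tau)\big](2\tau-\theta)\,d\tau .
$$
Use $2\tau-\theta$ as the integration variable in the terms containing $z_0$ and $v_0$. They become scalar products with kernels in $L^2$. By continuity of translations, these kernels depend continuously on $(\theta,t)$. By the Arzelà–Ascoli theorem, the two terms define a compact map into $C(\mathbb T\times[0,2])$.

The term containing $g$ has operator norm at most $\|\sigma\|(2N)^{-1/2}$ for the norm $\sup e^{-Nt}|g|$. For large $N$, a Neumann series therefore defines $G$. Formula (3) passes to mild solutions by density. ∎

Formula (3) also gives the traces in (2) as elements of $L^2_{loc}$. It implies
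$$\sup_{I_k}\sqrt E+\|z_{k+1}-z_k\|_\infty\le C\big(\|z_k\|+\|v_k\|_\infty\big).\tag{5}$$

Call $X_0$ *regular* if
$$u_0\in C^1[0,1],\qquad u_1\in C[0,1],\qquad u_1(0)=0,\qquad u_1(1)=\xi .$$
Equivalently, $z_0\in C[0,2]$ and $z_0(0)-z_0(2)=v(0)$. By (4), $z_{k+1}-z_k$ is always continuous on $[0,2]$. If the $z_k$ are continuous, (4) also shows that
$$z_k(0)-z_k(2)-v(2k)\quad\text{is independent of }k.\tag{6}$$
Thus regularity is preserved from round to round.

A *profile* is a positive nonincreasing function $\mathcal E$ on $[0,\infty)$ that tends to zero. It is *fast* if $\int_0^\infty\sqrt{\mathcal E}\,dt<\infty$, and *slow* otherwise. Set
$$\rho_k=\sqrt{\mathcal E(2k+2)},\qquad A_k=\sum_{j=0}^{k-1}\rho_j,\qquad \mu=\sqrt{2/m}.$$
The profile is slow exactly when $A_k\to\infty$. For $F\equiv0$, the quantity to be determined is
$$\kappa=\inf_{U\in L^1_{loc}}\ \limsup_{t\to\infty}\frac{E(t)}{\mathcal E(t)}\in[0,\infty].$$

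To $X_0$ we attach the nonincreasing potential
$$
W(q)=\int_0^2\big(|z_0|-\tfrac q2\big)_+^2ds=\frac14\sum_\pm\int_0^1\big(\sqrt a\,|u_1\pm u_0'|-q\big)_+^2dx,\qquad q\ge0 .
$$
The counterpart of $\kappa$ for one particle of mass $m$ in this potential is
$$
P_m=\inf_q\ \operatorname*{ess\,lim\,sup}_{t\to\infty}\frac{\frac m2\dot q(t)^2+W(q(t))}{\mathcal E(t)},
$$
where $q$ ranges over the nonnegative locally absolutely continuous functions.

**Theorem 3.** *Let $F\equiv0$, let $X_0\in\mathbf H$, and let $\mathcal E$ be a profile.*

*(i) If $\mathcal E$ is fast, then $\kappa=0$ when $X_0$ is regular, and $\kappa=\infty$ otherwise.*

*(ii) If $\mathcal E$ is slow, then*
$$\tfrac14P_m\le P_{m/4}\le\kappa\le P_m .$$
*If in addition $a\equiv1$, then $\kappa=P_m$.*

**Proof.** **Step 1: fast profiles.** Suppose that $E=O(\mathcal E)$ with $\mathcal E$ fast. By (5), $\sum_j\|z_{j+1}-z_j\|_\infty<\infty$. Since $z_k\to0$ in $L^2$, we have $z_k=-\sum_{j\ge k}(z_{j+1}-z_j)$. Hence each $z_k$ is continuous and $\|z_k\|_\infty\to0$. The constant in (6) is therefore zero, and $X_0$ is regular.

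**Step 2: the accumulated scattering.** Let $\mathcal E$ be slow, and suppose that a force gives $E\le\mathcal E$ for large $t$. Put
$$b_k=\|v_k\|_\infty,\qquad B_k=\sum_{j<k}b_j,\qquad V_k=\sum_{j<k}v_j,\qquad Q_k=K_1\sum_{j<k}z_j+K_2V_k .$$
Then $z_k=z_0-V_k+Q_k$. We claim that
$$\|Q_k\|_\infty\le B_k+o(A_k).\tag{7}$$
Both $\sum_{j<k}\|z_j\|$ and $B_k$ are $O(A_k)$. By compactness, every subsequence has a further subsequence along which $Q_k/A_k\to Q$ uniformly and $B_k/A_k\to B$. Since $\|z_k-z_0\|$ is bounded, $V_k/A_k\to Q$ in $L^2$ along it. From $|V_k|\le B_k$ we get $\|Q\|_\infty\le B$. This proves (7).

**Step 3: construction of the particle.** Put $\nu=1$ if $a\equiv1$, in which case $Q_k=0$, and $\nu=2$ otherwise. Fix $\varepsilon>0$. By (7), for large $k$ the right side of (3) differs from $z_0$ by at most $\nu B_k+\varepsilon A_k$ in $L^\infty$, uniformly in $t\in[0,2]$. Evaluating $E$ at a time in $I_k$ where $|v|=b_k$ gives
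$$\tfrac m2b_k^2+W\big(2\nu B_k+2\varepsilon A_k\big)\le\mathcal E(2k).$$
Let $q$ be piecewise linear with $q(2k-2)=2\nu B_k+2\varepsilon A_k$ for $k\ge1$. On $(2k-2,2k)$ we have $\dot q=\nu b_k+\varepsilon\rho_k$ and $q\ge q(2k-2)$. Thus, for almost every large $t$,
$$\Big(\frac m{2\nu^2}\dot q^2+W(q)\Big)^{1/2}\le(1+\varepsilon/\mu)\sqrt{\mathcal E(t)} .$$
Hence $P_{m/\nu^2}\le1$. Applying this to $\lambda\mathcal E$ for each $\lambda>\kappa$ yields $P_{m/\nu^2}\le\kappa$. The inequality $P_m\le4P_{m/4}$ follows from the definition.

**Step 4: the upper bounds.** Theorems 7 and 8 below are proved independently of the present theorem. Take $F\equiv0$ in them. Theorem 7, applied to $\varepsilon\mathcal E$, gives $\kappa=0$ for regular data. Theorem 8, applied to $\lambda\mathcal E$ with $\lambda>P_m$, gives $\kappa\le P_m$. ∎

**Remark 4.** Theorem 3 is consistent with [13]. There $a\equiv1$, and the continuous state variable is $mv+\beta u_x(1,t)$. On $(0,2)$ it equals $(m+\beta)v(t)-2\beta z_0(t)$. If $z_0$ has a jump, then so does $v$, and the high order law applies an impulse. If $z_0$ is unbounded, then $E$ is unbounded already in the first round.

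## 3 Optimal stabilization under internal uncertainty and external disturbance

In this section $d\in L^2_{loc}[0,\infty)$ and $f$ is Lipschitz on bounded sets. Neither is known to the controller. At the start of each round $k\ge1$, the controller reconstructs the state and chooses a tip velocity, which it then tracks.

**Lemma 5.** *The operator $I-K_2$ is invertible on $L^2(0,2)$. For $k\ge1$, $z_k$ is a bounded linear function of $y|_{I_{k-1}}\in L^2$, and this function does not depend on $U$ or $F$.*

**Proof.** For any $(z_0,v_0)\in L^2\times L^2$, formula (3) defines a solution of the first two equations of (2), as a limit of classical solutions. The usual energy inequality gives propagation at speed at most one in both time directions. With $x$ as the evolution variable, the same inequality and Gronwall's lemma give
$$z(1,\cdot)=0\ \text{ on }(t_0-1,t_0+1)\quad\Longrightarrow\quad z(\cdot,t_0)=0.\tag{8}$$

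Suppose $(I-K_2)v_0=0$, and take $z_0=0$. Then $z_1=0$, so the solution extends by zero to all times. Finite speed gives $z(1,t)=0$ for $t<1$ and, backwards in time, for $t>1$. By (8), $z\equiv0$, and hence $v_0=0$. The Fredholm alternative gives invertibility.

For $v_0=0$, the map $z_0\mapsto z(1,\cdot)|_{(0,2)}$ is a translation plus a compact operator, by (3). It is injective by (8) and conservation of energy, so it is invertible. For general $v_0$ we first subtract the contribution of $v_0$, which is measured. This recovers $z_0$, and then $z_1$ from (4). Later rounds are treated in the same way. ∎

Let $S=(I-K_2)^{-1}$. For $c\in[0,\infty]$ let $\mathrm{sat}_c$ be truncation to $[-c,c]$, and put $T_cz=z-\mathrm{sat}_cz$. The maps $T_c$ are nonexpansive in $L^2$, and $T_cT_{c'}=T_{c+c'}$. Given a level $c_k$, the desired tip velocity is
$$\widehat v_k=S\big(\mathrm{sat}_{c_k}z_k+K_1z_k\big)=\mathrm{sat}_{c_k}z_k+K_2S\,\mathrm{sat}_{c_k}z_k+SK_1z_k .\tag{9}$$
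Both $K_2S$ and $SK_1=K_1+K_2SK_1$ are compact from $L^2$ to $C(\mathbb T)$. By (4),
$$z_{k+1}=T_{c_k}z_k+(I-K_2)(\widehat v_k-v_k).\tag{10}$$

Let $\eta_1\ge\eta_2\ge\dots>0$ be tolerances, and let $r_k$ be a Lipschitz function on $[0,2]$ with $r_k(0)=v(2k)$. In round $k$ we apply
$$U(t)=-\frac{e(t)}{\eta_{k+1}^2-e(t)^2},\qquad e(t)=v(t)-r_k(t-2k).\tag{11}$$
We always take $r_0(s)=v(0)(1-s/2)$. For $k\ge1$, $r_k$ will approximate $\widehat v_k$.

**Lemma 6.** *System (1), (11) has a unique solution on $I_k$. It satisfies $\max_{I_k}|e|<\eta_{k+1}$ and $U\in L^2(I_k)$.*

**Proof.** Write $\eta=\eta_{k+1}$. By (2) and (3), the closed loop is equivalent to
$$m\dot e=U+N[e],\qquad e(2k)=0,\qquad N[e]=F-v+2z(0,t)-m\dot r_k,$$
where $z(0,2k+s)=z_k(s)+G(z_k,v_k)(s,s)$.

While $|e|\le\eta$, the state stays in a fixed bounded set. Hence $N$ is causal, satisfies $|N[e]-N[\tilde e]|\le C\|e-\tilde e\|_\infty$, and is dominated by a fixed function in $L^2(I_k)$. Picard iteration gives a unique solution, which continues as long as $|e|$ stays away from $\eta$.

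For $L=-\frac12\log(1-e^2/\eta^2)$ we have
$$m\dot L=-U(U+N)\le-\tfrac12U^2+\tfrac12N^2 .$$
So $L$ stays bounded and $U\in L^2(I_k)$. ∎

We first treat regular data. Take $c_k=\infty$. By (6) and (9), $\widehat v_k$ is continuous on $[0,2]$ and $\widehat v_k(0)-v(2k)=\widehat v_k(2)$. Let $r_k$ be the piecewise linear interpolant of $\widehat v_k$ on the grid of step $2^{-n}$, with the value at $0$ replaced by $v(2k)$. Choose the least $n\ge0$ for which
$$\|r_k-\widehat v_k\|\le\eta_k,\qquad\|r_k-\widehat v_k\|_\infty\le|\widehat v_k(2)|+\eta_k .$$
Such an $n$ exists by uniform continuity.

**Theorem 7.** *For any profile $\mathcal E$ there are tolerances, depending only on $a$, $m$ and $\mathcal E$, with the following property. For every regular $X_0$ and all $f,d$ as above, this closed loop has a unique global solution, $U\in L^2_{loc}$, and $E(t)\le\mathcal E(t)$ for $t\ge6$.*

**Proof.** Lemma 6 gives the solution. For $k\ge1$, the error $\delta_k=\widehat v_k-v_k$ satisfies
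$$\|\delta_k\|\le3\eta_k,\qquad|\delta_k(2)|\le\eta_k,\qquad\|\delta_k\|_\infty\le|\widehat v_k(2)|+2\eta_k .$$
By (9) and (10),
$$z_{k+1}=(I-K_2)\delta_k,\qquad \widehat v_{k+1}=\delta_k+SK_1(I-K_2)\delta_k .$$
Thus $\|z_{k+1}\|+\|\widehat v_{k+1}-\delta_k\|_\infty\le C\eta_k$. It follows in turn that
$$|\widehat v_{k+1}(2)|,\qquad\|\delta_{k+1}\|_\infty,\qquad\|\widehat v_{k+2}\|_\infty,\qquad\|v_{k+2}\|_\infty$$
are all at most $C\eta_k$. By (5), $\sqrt E\le C_0\eta_k$ on $I_{k+2}$, where $C_0$ depends only on $a$ and $m$. Take $\eta_k=\rho_{k+2}/C_0$. ∎

Now let $\mathcal E$ be slow and the data arbitrary. The controller has three ingredients.

*Tolerances.* For $k,i\ge1$ put
$$j(k)=\min\{k,\lceil\sqrt{A_k}\,\rceil\},\qquad\eta_i=2^{-i}\min\{\rho_k:\ j(k)\le i\}.$$
The last minimum is over a finite nonempty set, because $j(k)\to\infty$ and $j(i)\le i$. Then
$$\eta_k\le2^{-k}\rho_k,\qquad\sum_{i\ge j(k)}\eta_i\le2^{1-j(k)}\rho_k=o(\rho_k).\tag{12}$$

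*Levels.* Put $H_k=\sum_{i=1}^{k-1}c_i$. Round $0$ is *recovering*. Round $k\ge1$ is *cruising* if
$$
\|z_k\|\le\rho_k\quad\text{and}\quad H_k\ge\begin{cases}A_k^{2/3},&\text{if round }k-1\text{ was cruising},\\ 2\mu A_k,&\text{otherwise},\end{cases}
$$
and it is recovering if this test fails. Set
$$c_k=\mu\sqrt{\rho_k^2-\|z_k\|^2}\ \ \text{when cruising},\qquad c_k=3\mu\rho_k\ \ \text{when recovering}.$$
Thus a cruising round allows the mass all the energy that the profile leaves unused.

*References.* Let $r_k$ be piecewise linear on the grid of step $2^{-n}$, with $r_k(0)=v(2k)$ and $r_k(2)=0$. At each interior node, its value is the mean of $\widehat v_k$ over the next cell. These functions tend to $\widehat v_k$ in $L^2$, and we take the least $n\ge0$ with $\|r_k-\widehat v_k\|\le\eta_k$. Lemma 6 gives $|v(2k)|<\eta_k$ for $k\ge1$, and hence
$$\|v_k-\widehat v_k\|\le3\eta_k,\qquad\|v_k\|_\infty\le\|\widehat v_k\|_\infty+2\eta_k .\tag{13}$$

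**Theorem 8.** *Let $\mathcal E$ be slow. For every $X_0\in\mathbf H$ and all $f,d$ as above, this closed loop has a unique global solution, $U\in L^2_{loc}$, and $E(t)\to0$. If $P_m<1$, then*
$$\limsup_{t\to\infty}E(t)/\mathcal E(t)\le1 .\tag{14}$$

**Proof.** Lemma 6 again gives the solution.

**Step 1: comparison with the initial state.** By (10), (13) and nonexpansiveness,
$$\|z_k-T_{H_k-H_j}z_j\|\le C\sum_{i\ge j}\eta_i,\qquad1\le j\le k.\tag{15}$$
So $\|z_k\|$ is bounded. By (5), (9) and (13), there is an $M$ that bounds all $c_k$ and all $\|z_{k+1}-z_k\|_\infty$. Hence $H_j\le Mj$ and $|z_j|\le|z_0|+Mj$. Taking $j=j(k)$ in (15) and using (12), we obtain the pointwise bound
$$|z_k|\le\big(|z_0|-H_k+2Mj(k)\big)_++\zeta_k,\qquad\|\zeta_k\|=o(\rho_k),\tag{16}$$
in which $j(k)=O(\sqrt{A_k})$.

**Step 2: if all late rounds are cruising, then (14) holds.** In this case $H_k\ge A_k^{2/3}$ for large $k$. The first term in (16) is then supported on a set whose measure tends to zero. Since $\|z_k\|\le\rho_k$, we get $\|z_k\|_{L^1}=o(\rho_k)$. Therefore $z_k/\rho_k$ and $(\mathrm{sat}_{c_k}z_k)/\rho_k$ tend weakly to zero in $L^2$.

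Compactness in (9), together with (12) and (13), gives
$$\|v_k\|_\infty\le c_k+o(\rho_k),\qquad\|v_k-\mathrm{sat}_{c_k}z_k\|=o(\rho_k).$$
So $v_k/\rho_k$ also tends weakly to zero, and $\|G(z_k,v_k)\|_\infty=o(\rho_k)$. Since $|z_k-1_{(0,t)}\mathrm{sat}_{c_k}z_k|\le|z_k|$, formula (3) yields
$$\sup_{I_k}E\le\|z_k\|^2+\tfrac m2c_k^2+o(\rho_k^2)=(1+o(1))\rho_k^2 .$$
This proves (14), because $\rho_k^2\le\mathcal E$ on $I_k$.

**Step 3: if infinitely many rounds are recovering, then still $E\to0$.** Either the controller passes from recovering to cruising infinitely often, or all late rounds are recovering and $H_k/A_k\to3\mu$. In both cases
$$H_k\ge2\mu A_k\quad\text{for infinitely many }k.\tag{17}$$
Along these indices $\|z_k\|\to0$, by (16). By (15), the whole sequence tends to zero. Since $c_k\to0$, the relations (5), (9) and (13) give $E\to0$.

**Step 4: the case of Step 3 cannot occur if $P_m<1$.** Choose $q$ and $\vartheta\in(0,1)$ such that $\frac m2\dot q^2+W(q)\le\vartheta^2\mathcal E$ for almost all large $t$. Put
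$$p_k=\frac12\int_{I_{k+1}}|\dot q|\,dt,\qquad h_k=h+\sum_{i<k}p_i .$$
The $p_k$ are bounded, so we can choose $h\ge0$ such that $q\le2h_k$ on $I_{k+1}$ for all $k$. We have $|\dot q|\ge p_k$ on a subset of $I_{k+1}$ of positive measure. Thus
$$(p_k/\mu)^2+W(2h_k)\le\vartheta^2\rho_k^2\quad\text{for large }k.\tag{18}$$

Let $\varepsilon=(1-\vartheta)/2$, and say that $k$ is *ahead* if $H_k\ge h_k+\varepsilon\mu A_k$. If $k$ is large and ahead, (16) gives $\|z_k\|\le\sqrt{W(2h_k)}+\varepsilon\rho_k$. By (18) and the triangle inequality in $\mathbb R^2$,
$$\Big(\|z_k\|^2+(p_k/\mu+\varepsilon\rho_k)^2\Big)^{1/2}\le(\vartheta+\sqrt2\,\varepsilon)\rho_k\le\rho_k .$$
Hence $\|z_k\|\le\rho_k$, and $c_k\ge p_k+\varepsilon\mu\rho_k$ in either mode. So $k+1$ is ahead too.

Suppose now that infinitely many rounds are recovering. By (18), $h_k\le C+\vartheta\mu A_k$, so every large index in (17) is ahead. Consequently all large $k$ are ahead, and they satisfy $\|z_k\|\le\rho_k$ and $H_k\ge A_k^{2/3}$. A large index in (17) is then a cruising round, and so is every later round. This is a contradiction. ∎

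**Remark 9.** The controller in Theorem 8 depends only on $a$, $m$ and $\mathcal E$, and it never computes the particle path. Suppose that for a uniform string some force achieves $\limsup E/\mathcal E<1$, even a force chosen with full knowledge of $X_0$, $f$ and $d$. Then this single controller achieves (14), by Theorem 3. For a nonuniform string the same holds with $1/4$ in place of $1$ in the hypothesis.

## 4 Examples and extensions

The particle problem can be solved explicitly for the usual classes of data. In this section $F\equiv0$.

**Proposition 10.** *(i) If $u_0'$ and $u_1$ are bounded but $X_0$ is not regular, then $E=O(\mathcal E)$ is attainable exactly when $\mathcal E$ is slow.*

*(ii) Let $2<p<\infty$ and $\mathcal E(t)=(1+t)^{-2+4/p}$. If $u_0',u_1\in L^p$, then $\kappa=0$. If instead $W(q)\sim\omega q^{2-p}$ as $q\to\infty$, with $\omega>0$, then*
$$P_m=\min_{r>0}\Big(\frac{2m}{p^2}r^2+\omega r^{2-p}\Big)=\frac p2\,\omega^{2/p}\Big(\frac{4m}{p^2(p-2)}\Big)^{1-2/p}.$$

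**Proof.** In (i), a large constant $q$ gives $P_m=0$, and Theorem 3 applies.

For $L^p$ data, $W(q)=o(q^{2-p})$. The paths $q=\varepsilon t^{2/p}$ then give $P_m=0$.

Now let $W(q)\sim\omega q^{2-p}$. The paths $q=rt^{2/p}$ show that $P_m$ is at most the stated minimum. Suppose that $P_m<\lambda$, with $\lambda$ below the minimum. A path whose limiting ratio is less than $\lambda$ tends to infinity, since $W>0$. Writing it as $q=t^{2/p}r(\log t)$, we obtain, for large $t$,
$$\tfrac m2\big(r'+\tfrac2pr\big)^2+\omega r^{2-p}\le\lambda .$$
Hence $r\ge r_*=(\omega/\lambda)^{1/(p-2)}$ and
$$r'\le\mu\sqrt{\lambda-\omega r^{2-p}}-\tfrac2pr .$$
The right side is continuous and negative on $[r_*,\infty)$, and it tends to $-\infty$. So $r'$ is bounded above by a negative constant, which contradicts $r\ge r_*$. ∎

For instance, a plucked string can be given the rate $(t\log t)^{-2}$, but no locally integrable force gives it the rate $t^{-2}(\log t)^{-2-\varepsilon}$.

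As a second example, take $a\equiv1$, $u_0=0$ and $u_1=x^{-1/4}$. Then $W(q)=1/(6q^2)$ for $q\ge1$, and therefore
$$\inf_U\ \limsup_{t\to\infty}\,tE(t)=\sqrt{m/12}.$$
The data $u_0=0$, $u_1=x^{-1/p'}$ with $p'>p$ show that the exponent $2-4/p$ is optimal for the class $L^p$.

The absence of a common rate persists where Lemma 2 is not available. Consider the following two systems.

**(A)** System (1) with $a$ measurable and bounded between positive constants, and with $(au_x)(1,t)$ in the tip equation.

**(B)** The equation $u_{tt}=\Delta u$ in a smooth bounded domain $\Omega\subset\mathbb R^n$, with $\partial_\nu u+mu_{tt}=U$ on a union $\Gamma$ of boundary components and $u=0$ on the others. Here $U\in L^1_{loc}([0,\infty);L^2(\Gamma))$, and
$$2E=\int_\Omega(u_t^2+|\nabla u|^2)+m\int_\Gamma v^2,$$
where $v$ is the boundary velocity. If $\Gamma=\partial\Omega$, displacements are taken modulo constants.

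**Theorem 11.** *In (A) and (B), for every profile $\mathcal E$, the initial states for which some force gives $E=O(\mathcal E)$ form a meagre subset of the energy space.*

**Proof.** **Step 1: a necessary inequality.** Let $\mathcal G_N$ be the set of states admitting a force with $\|X(t)\|_{\mathbf H}\le N\sqrt{\mathcal E(t)}$ for all $t$. It is convex and symmetric. If the theorem fails, the closure of some $\mathcal G_N$ contains a ball of radius $r>0$ about zero.

Let $\phi$ be a strong solution of the wave equation with homogeneous Dirichlet conditions, and put $\Phi=(\phi,\phi_t,0)$. Let $R\phi=(a\phi_x)(1,\cdot)$ in (A), and $R\phi=\partial_\nu\phi|_\Gamma$ in (B). Green's formula and density give
$$\langle X(T),\Phi(T)\rangle_{\mathbf H}-\langle X_0,\Phi(0)\rangle_{\mathbf H}=\int_0^T\langle v,R\phi\rangle\,dt .$$
Choose $T$ with $N\sqrt{\mathcal E(T)}\le r/2$, and take the supremum over $X_0\in\mathcal G_N$. Since $\|\Phi(t)\|_{\mathbf H}$ is constant,
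$$\|\Phi(0)\|_{\mathbf H}\le C\int_0^T|R\phi(t)|\,dt,\tag{19}$$
where $|\cdot|$ is the $L^2(\Gamma)$ norm in (B). This extends to complex $\phi$. We show that (19) is false.

**Step 2: system (A).** Let $-(a\varphi_n')'=\lambda_n^2a\varphi_n$ be the Dirichlet eigenfunctions, normalized by $\int a\varphi_n'^2=1$. Then $\lambda_n\asymp n$ and $\gamma_n=(a\varphi_n')(1)\ne0$.

For $g=a\sum_{n\le N}\alpha_n\varphi_n'$ we have $\|g\|_{L^2}\le C|\alpha|$ and $\|g'\|_{L^2}\le CN|\alpha|$, where $|\alpha|$ is the Euclidean norm. Hence $|g(1)|^2\le CN|\alpha|^2$, that is, $\sum_{n\le N}\gamma_n^2\le CN$. So $\gamma_n$ is bounded on a set $\mathcal N$ of positive lower density. Applied to sums of the solutions $e^{i\lambda_nt}\varphi_n$, inequality (19) gives
$$\Big(\sum_{n\in\mathcal N}|\beta_n|^2\Big)^{1/2}\le C\int_0^T\Big|\sum_{n\in\mathcal N}\beta_ne^{i\lambda_nt}\Big|\,dt\tag{20}$$
for finite sums. Two-term sums show that these frequencies are separated by some $\delta>0$.

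We now use Rudin's observation [15] that such inequalities exclude long arithmetic progressions. For an integer $J>2/\delta$, the integers $\lfloor J\lambda_n\rfloor$, $n\in\mathcal N$, are distinct and have positive upper density. By Szemerédi's theorem [17], every set of positive upper density contains a progression of length $J$. The corresponding frequencies lie within $1/J$ of numbers $\lambda+j\ell$, $0\le j<J$, with $\ell\ge\delta/2$. Taking $\beta_n=1$ on them in (20) gives
$$\sqrt J\le C\int_0^T\Big|\sum_{j<J}e^{ij\ell t}\Big|\,dt+CT^2\le C'\log J,$$
with $C'$ independent of $J$. This is impossible for large $J$.

**Step 3: system (B).** Almost every billiard ray has only finitely many reflections in $[0,T]$, all of them transversal [9, Ch. 6]. Fix one. The Gaussian beam construction [14, 11] gives smooth Dirichlet solutions $\phi_j$ of unit energy that concentrate on it: for each fixed distance, the energy farther than that distance from the moving point tends to zero, uniformly on $[0,T]$.

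For a boundary collar $\mathcal O$ and an interval $I\subset[0,T]$, Rellich's identity with a multiplier supported in $\mathcal O$ gives
$$\int_I|R\phi_j|^2dt\le C_{\mathcal O,T}\ \sup_{t\in I}\int_{\mathcal O}\big(|\partial_t\phi_j|^2+|\nabla\phi_j|^2\big).$$
At times at least $\delta$ away from the reflections, the ray keeps a positive distance from a thin collar. These times therefore contribute $o(1)$ to the right side of (19). The remaining times contribute $O(\sqrt\delta)$, by the Cauchy–Schwarz inequality and the same estimate with a fixed collar. Letting $j\to\infty$ and then $\delta\to0$ contradicts (19). ∎

## 5 Concluding remarks

For a string with $H^1$ coefficients and a tip mass, we have described the decay rates of the mechanical energy that locally integrable forces can produce from each initial state. Exponential decay is possible exactly for regular states. For slow profiles the problem reduces to one particle, and output feedback reaches the particle's rate in spite of an unknown matched disturbance.

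The optimal constant is determined exactly only for the uniform string; for other strings a factor of at most 4 remains. The controllers use an exact model and noise-free measurements, and we claim no uniform bound on the force. The lower bounds hold for all locally integrable forces, so they remain valid under any further restriction on the sensors or the actuator.
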